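# Causal Networks Are Identifiable from Unknown Convolutive Mixtures of Slowly Varying Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du and Xiang proposed to orient linear Gaussian causal relations by letting the filters vary in time while the noise stays stationary. Their network result concerns directly observed processes without feedback or confounding. We show that the principle survives the loss of all three conditions. The network may have feedback, its noises may be arbitrarily correlated, and it is seen only through an unknown convolutive mixture with unknown delays. We first prove a dichotomy. The evolutionary spectrum determines every network with coefficients in a given algebra of functions, up to time-invariant filters, if and only if the algebra has no nonconstant solution of $g_1^2+\dots+g_k^2=1$. Polynomial and generic coefficients meet this condition. When the coefficients also vary linearly independently, the latent graph and its lags are identifiable up to relabeling and delaying the nodes, and both ambiguities are unavoidable. The graph can then be recovered consistently from one trajectory. Under further conditions, the results extend to sensor noise of unknown spectrum and to sensors that are not minimum phase.

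## I. Introduction

Whether causal structure can be read from observational data depends on what is assumed about the mechanisms. A general structural causal model [1] is not identifiable. The identifiable classes rely on some asymmetry, such as non-Gaussian noise [2] or nonlinear mechanisms [3]. For time series one can also use temporal order, as Granger causality does [4], but that order is fragile. If one sensor responds later than another, an effect can be recorded before its cause. If each sensor mixes several processes, the recorded channels are not the causal variables at all. The effect of filtering on Granger causality is analyzed in [5].

Changing mechanisms supply another asymmetry [6], [7]. Du and Xiang [8] isolated a simple form of it for time series: the filters vary slowly, and the noise is stationary. They derived necessary conditions for a reversed bivariate model. They also identified a directed acyclic graph from directly observed processes with independent noises, assuming that a process stays nonstationary until all of its parents are conditioned on. Their Example 6 shows that time variation alone does not guarantee this assumption. Two questions arise. Which kinds of time variation make the representation unique? And since time-invariant filtering preserves stationarity, as they observe, can their principle see through an unknown measurement system?

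Several lines of work treat unknown mixing without memory. Stationary subspace analysis [9] separates stationary from nonstationary sources. Latent acyclic graphs can be recovered from single-node interventions [10]. The closest result to ours is that of Jin and Syrgkanis [11], who recover the graph from general changes of the edge weights when the noises are independent and non-Gaussian. Nonlinear mixing is treated in [12], [13] using changes in the noise distributions. For sensors with memory, [14] assumes that the latent state is recoverable, and excludes confounding and instantaneous effects. These results and ours are not nested, since several of them allow nonlinear mixing or changing noise variances. To our knowledge, however, no earlier result identifies a latent graph when the noise is Gaussian and correlated across nodes and the unknown mixing has memory.

We make three contributions. The first is an exact description of the classes of time variation that make every stationary-noise representation unique up to time-invariant filters (Theorem 1). It needs no faithfulness assumption, and the coefficients of the competing model need not belong to the class. The second is that the remaining freedom cannot hide the graph or its lags (Theorem 2). Under a simple graphical condition it cannot hide the filters either (Corollary 1). The third is consistency from one trajectory (Theorem 3), together with extensions to noisy and more general sensors (Theorems 4 and 5).

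Section II contains the model and the identifiability results, Section III the estimation procedure, and Section IV the extensions. The proofs are in the appendices.

### A. Notation

A *filter* is a matrix Laurent series $F(z)=\sum_l F_lz^l$ with real, absolutely summable coefficients. It acts on sequences as $F(\mathsf B)$, where $\mathsf B$ is the lag operator. It is *causal* if $F_l=0$ for $l<0$. We write $A^*$ for the conjugate transpose, $A^{-*}=(A^*)^{-1}$, and $e_k$ for a coordinate vector. A *monomial matrix* is a permutation matrix times an invertible diagonal matrix. Primes mark the objects of a competing model.

## II. Model Identifiability

### A. Time-varying networks seen through time-invariant sensors

Consider $n$ latent processes $X_t\in\mathbb R^n$ and $m$ observed processes $Z_t\in\mathbb R^m$, recorded for $1\le t\le T$, with
$$
X_t=\Phi(t/T,\mathsf B)X_t+N_t,\qquad W(\mathsf B)N_t=\varepsilon_t,\qquad Z_t=H(\mathsf B)X_t. \tag{1}
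$$
Here $\varepsilon_t$ is standard Gaussian white noise. Slow variation is expressed through the rescaled time $u=t/T$, as in [16].

**Definition 1.** A *model* is a triple $\mathcal M=(\Phi,W,H)$ with the following properties.

- **(M1)** $\Phi(u,z)=\sum_{l=0}^p\Phi_l(u)z^l$ has finite order and real Lipschitz coefficients on $[0,1]$. The determinant $\Delta(u,z)=\det(I-\Phi(u,z))$ is nonzero for $|z|\le1$. Some ordering of the nodes makes $\Phi_0(u)$ strictly lower triangular for all $u$.
- **(M2)** $W$ and $W^{-1}$ are causal filters.
- **(M3)** $H$ is a causal filter with a left inverse $R$ such that $z^dR(z)$ is a causal filter for some integer $d$.

The *lag graph* $\mathcal G$ is the set of triples $(j,k,l)$ with $(\Phi_l)_{jk}\not\equiv0$. Such a triple is an edge from $k$ to $j$ with lag $l$. We write $\mathrm{PA}(j)$ and $\mathrm{CH}(j)$ for the parents and children of $j$, which may include $j$ itself. The vector of edge coefficients is $\theta(u)\in\mathbb R^{\mathcal G}$.

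**Remark 1.** Condition (M1) allows instantaneous effects, feedback and self-lags, and it implies $\Delta(u,0)=1$. By spectral factorization [17], (M2) covers every centered stationary Gaussian noise with absolutely summable covariances and positive definite spectral density. Stationary hidden common causes with time-invariant effects are therefore allowed. Condition (M3) is invertibility with delay [18]. It covers full-rank instantaneous mixing, minimum-phase filters, channel delays, and every finite impulse response array of full column rank on $0<|z|\le1$. The network model of [8] has $H=I$, diagonal $W$ and no directed cycles.

Put $M_u(z)=W(z)(I-\Phi(u,z))$. The evolutionary spectrum [15], [16] of $\{Z_t\}$ is
$$
f(u,\omega)=\frac1{2\pi}\,H M_u^{-1}M_u^{-*}H^*\Big|_{z=e^{-i\omega}}. \tag{2}
$$
Two models are *equivalent* if they have the same $f$. The number of nodes, the order, the node ordering and the delay are all unknown.

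### B. Rigidity

Applying a time-invariant filter $S$ to the latent processes and another filter $C$ to the equations keeps the noise stationary. We ask when this is the only freedom.

**Definition 2.** A model $\mathcal M$ is *rigid* if every equivalent model $\mathcal M'$ has $n'=n$ and satisfies
$$
H=H'S,\qquad I-\Phi'(u,z)=C(z)\,(I-\Phi(u,z))\,S(z)^{-1} \tag{3}
$$
for invertible filters $C$ and $S$ that do not depend on $u$.

**Definition 3.** Let $\mathcal A$ be an algebra of real Lipschitz functions on $[0,1]$ that contains the constants. It is *sphere-free* if, for every $k$,
$$
g_1^2+\dots+g_k^2\equiv1,\qquad g_i\in\mathcal A,
$$
forces every $g_i$ to be constant. A model is sphere-free if its coefficients lie in a sphere-free algebra.

**Theorem 1.** *Every model with coefficients in $\mathcal A$ is rigid if and only if $\mathcal A$ is sphere-free. If $\mathcal A$ is not sphere-free, then some directly observed acyclic model, with independent white noises and time-varying coefficients in $\mathcal A$, has the same law as a model in which every edge is reversed.*

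Appendix A contains the proof. The usual strategy of removing a root and repeating is not available. With feedback and delays, the two models order an infinite set of variables differently, and there is no first variable. We instead describe the relative position of the two orderings by finitely many functions in $\mathcal A$. Stationarity of the competing noise confines these functions to a compact real algebraic set, and compactness yields a sum-of-squares identity.

**Example 1.** The polynomials in $u$ form a sphere-free algebra, because the top-degree terms in a sum of real squares cannot cancel. Every model with polynomial coefficients is thus rigid, with no exceptional parameter values.

**Example 2.** Call the coefficients *algebraically independent* if no nonzero polynomial vanishes on the path $\theta([0,1])$. They then generate a polynomial ring, which is sphere-free for the same reason. Generic Lipschitz paths, in the sense of Baire category, have this property. Indeed, the absence of a relation of a given degree is an open condition, and it can be enforced by a small perturbation of the values at finitely many times. An explicit instance is
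$$
\theta_e(u)=a_e+b_e\cos(\lambda_eu+\varphi_e),\qquad b_e\ne0,
$$
with the $\lambda_e$ linearly independent over $\mathbb Q$. A relation would extend to all real $u$ by analyticity, and the extended path is dense in a box by Kronecker's theorem.

**Example 3.** An algebra that contains both $\cos u$ and $\sin u$ is not sphere-free. Smoothness therefore does not ensure rigidity. The sign-alternating filter in [8, Example 6] rests on an identity of the same kind.

### C. Identifiability of the graph

The filters in (3) may be dense and of infinite order, so it is not evident that they preserve the graph. Call a model *fully varying* if the functions $1$ and $\theta_e$, $e\in\mathcal G$, are linearly independent. Models with algebraically independent coefficients are both sphere-free and fully varying.

**Theorem 2.** *Let $\mathcal M$ be sphere-free and fully varying, and let $\mathcal M'$ be any equivalent model. Then $n'=n$ and $|\mathcal G'|\ge|\mathcal G|$, with equality if and only if $\mathcal M'$ is fully varying. In that case there are a permutation $\pi$ and integers $d_1,\dots,d_n$ such that*
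$$
\mathcal G'=\{(\pi(j),\pi(k),\,l+d_j-d_k):(j,k,l)\in\mathcal G\}. \tag{4}
$$

The change of lags in (4) is known as *retiming* [22]. It preserves every edge, every direction, and the total lag around every cycle.

**Remark 2.** The conclusion cannot be improved. Relabeling is clearly undetectable. Any retiming with nonnegative lags is realized by $C=S=\mathrm{diag}(z^{d_j})$, after shifting all the $d_j$ to be nonpositive. Some assumption on the variation is also needed. A constant $\Phi$ can be absorbed into $H$. If the only edges are $1\to2$ and $1\to3$, with the same lag and coefficient, then replacing $X^3$ by $X^3-X^2$ removes an edge.

**Corollary 1.** *In Theorem 2, suppose that $|\mathcal G'|=|\mathcal G|$.*

- *(a) If $H$ and $H'$ are square and diagonal, then $\pi$ can be taken to be the identity.*
- *(b) If $H=H'=I$, then $\mathcal G'=\mathcal G$.*
- *(c) Suppose that $\mathcal G$ is weakly connected, and that $\mathrm{PA}(j)\not\subseteq\mathrm{PA}(k)$ and $\mathrm{CH}(j)\not\subseteq\mathrm{CH}(k)$ for all $j\ne k$. Then*
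$$
C=S=s(z)\,\Pi\,\mathrm{diag}(\alpha_jz^{d_j})
$$
*for a scalar filter $s$, a permutation matrix $\Pi$ and nonzero constants $\alpha_j$.*

Part (b) extends the network identifiability result of [8] to feedback and confounding, with its nonstationarity assumption replaced by conditions on the coefficients. Part (c) recovers every time-varying filter up to scale and delay. It also recovers the latent processes up to scale, delay and one common filter. It applies, for instance, to a directed ring of at least three nodes with self-lags.

Both results are proved in Appendix B. The algebraic step is related to [23, Theorem 1.15], which says that two directed graphs are isomorphic exactly when their matrix spaces are conjugate. Here the spaces are affine, the two factors differ, and both factors depend on frequency. The use of maximal tori to recover a graph follows an idea that appears in [24].

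## III. Model Estimation

Fix an integer $\kappa$. Let $\mathcal C_\kappa$ be the class of models with the following bounds.

- The order is at most $\kappa$, and each $\Phi_l$ is bounded by $\kappa$ and is $\kappa$-Lipschitz.
- $|\Delta(u,z)|\ge1/\kappa$ for $|z|\le1$.
- Each of $W$, $W^{-1}$, $H$ and $z^\kappa R$ is a causal filter $F$ with $\sum_l(1+l)\|F_l\|\le\kappa$.

We extend $\Phi$ to be constant in $u$ on each side of $[0,1]$. For large $T$, the operator $I-\Phi(t/T,\mathsf B)$ has a bounded causal inverse (Appendix C), and this defines $\{X_t\}$.

For $h\ge0$ and $v\in[0,1]$, let
$$
\Gamma_h(v)=\int_0^v\!\!\int_{-\pi}^{\pi}f(u,\omega)e^{ih\omega}\,d\omega\,du,\qquad
\hat\Gamma_h(v)=\frac1T\sum_{1\le t\le\min(vT,\,T-h)}Z_{t+h}Z_t^\top .
$$
Put $\rho(\Gamma,\Gamma')=\sum_{h\ge0}2^{-h}\|\Gamma_h-\Gamma'_h\|_{L^2[0,1]}$. Two models are equivalent exactly when this distance is zero.

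> **Algorithm 1. Causal inference procedure**
>
> **Input:** $Z_1,\dots,Z_T$ and $\kappa$.
>
> 1. List the lag graphs with at most $m$ nodes, lags at most $\kappa$, and no cycle of lag zero. Sort them by number of nodes and then by number of edges.
> 2. For each listed graph, minimize $\rho(\hat\Gamma,\Gamma')$ over the models in $\mathcal C_\kappa$ on those nodes whose edges lie in that graph.
>
> **Output:** the first graph whose minimum is at most $T^{-1/4}$, if there is one.

**Theorem 3.** *Let $\mathcal M\in\mathcal C_\kappa$ be sphere-free and fully varying. With probability $1-O(T^{-1/2})$, Algorithm 1 returns a graph of the form (4).*

The proof is in Appendix C. The implied constant depends on $\mathcal M$ and $\kappa$. The search is exhaustive, and we make no claim of computational efficiency.

## IV. Extension to Noisy and General Sensors

### A. Sensor noise of unknown spectrum

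A *noisy model* has $Z_t=H(\mathsf B)X_t+V_t$. Here $V_t=J(\mathsf B)\eta_t$, with $J$ an unknown causal $m\times m$ filter and $\eta_t$ standard Gaussian white noise independent of $\{\varepsilon_t\}$. The evolutionary spectrum becomes $f+f_V$, where $f_V$ is the spectral density of $\{V_t\}$.

Say that $\mathcal G$ has a *cycle cover* if there is a permutation $\sigma$ such that every node $k$ has an edge to $\sigma(k)$. This holds whenever every node has a self-lag.

**Theorem 4.** *Consider a noisy model with $n$ nodes, algebraically independent coefficients and a cycle cover. If a noisy model with at most $n$ nodes has the same evolutionary spectrum, then $n'=n$, $f'_V=f_V$ and $f'=f$. Consequently, Theorem 2 and Corollary 1 apply. Theorem 3 also holds when $\mathcal C_\kappa$ is enlarged to noisy models with $\sum_l(1+l)\|J_l\|\le\kappa$.*

See Appendix D for the proof. Some condition on the graph is needed to identify $f_V$, because noise added to the recording of a childless node cannot be separated from that node's own noise.

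### B. Sensors that are not minimum phase

We now replace (M3), in both models, by the requirement that the sensor filter have full column rank on the unit circle. It may be noncausal and may have zeros inside the disc.

**Theorem 5.** *Two equivalent models with such sensors satisfy (3) in each of the following cases.*

- *(a) $\mathcal M$ is sphere-free, and $\mathcal G'$ has no directed cycle or self-lag.*
- *(b) The coefficients of both models are polynomials in $u$, of any degrees.*

*If $\mathcal M$ is also fully varying, the conclusions of Theorem 2 and Corollary 1 follow.*

The proof is in Appendix E. For these sensors, we leave open the case in which the competitor has both feedback and nonpolynomial coefficients.

## Appendix A. Proof of Theorem 1

We use the following case of Schmüdgen's Positivstellensatz [21, Corollary 3], obtained from the single inequality $-\sum_ih_i^2\ge0$.

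**Lemma 1.** *Let $h_1,\dots,h_k$ be real polynomials whose common real zero set $\mathcal K$ is compact. If a polynomial $g$ is positive on $\mathcal K$, then $g=\sigma_0-\sigma_1\sum_ih_i^2$, where $\sigma_0$ and $\sigma_1$ are sums of squares of polynomials.*

Suppose first that $\mathcal A$ is sphere-free. Let $\mathcal M$ have coefficients in $\mathcal A$, and let $\mathcal M'$ be equivalent to it.

**Step 1: reduction to an orthogonal operator.** By (2), $H$ and $H'$ have the same range at each point of the unit circle. Hence $n'=n$. The filter $S=R'H$ satisfies $H=H'S$ and $S^{-1}=RH'$. Equation (2) then shows that
$$
U_u=M'_uSM_u^{-1} \tag{5}
$$
is unitary on the circle. It suffices to prove that $U_u$ does not depend on $u$, since (3) then holds with $C=W'^{-1}UW$.

In each model, order the nodes as in (M1). Multiply $W$ on the left by a constant orthogonal matrix to make $W(0)$ lower triangular, and do the same for $W'$. These operations change $U_u$ only by constant factors.

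Identify $\ell^2(\mathbb Z;\mathbb R^n)$ with $\ell^2(\mathbb Z)$ by sending node $j$ at time $t$ to the index $nt+j$. Filters become operators that commute with the shift by $n$, and $U_u$ becomes orthogonal. The operators $M_u$, $M'_u$ and their inverses are bounded and lower triangular. Their diagonals do not depend on $u$, because they are determined by $W(0)$ and $W'(0)$. The entries of $M_u$ lie in $\mathcal A$.

Let $\mathcal E_a$ be the space of sequences supported on $[a,\infty)$, so that $M_u\mathcal E_a=M'_u\mathcal E_a=\mathcal E_a$. By (M3), there is an integer $r\ge0$ with $S^{\pm1}\mathcal E_a\subseteq\mathcal E_{a-r}$ for all $a$. Therefore
$$
\mathcal F_a(u):=U_u^{-1}\mathcal E_a=M_uS^{-1}\mathcal E_a
\quad\text{satisfies}\quad
\mathcal E_{a+r}\subseteq\mathcal F_a(u)\subseteq\mathcal E_{a-r}. \tag{6}
$$

**Step 2: echelon coordinates.** This step is an elementary form of the Bruhat decomposition of a loop group [19].

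The *lead* of a nonzero vector in some $\mathcal E_a$ is the smallest index in its support. Let $A_a$ be the set of leads of vectors in $\mathcal F_a(u)$. It does not depend on $u$, because $M_u$ preserves leads. By (6),
$$
[a+r,\infty)\subseteq A_a\subseteq[a-r,\infty).
$$
Row reduction gives
$$
\dim\big(\mathcal F_a(u)/\mathcal E_{\nu+1}\big)=|A_a\cap(-\infty,\nu]|\qquad(\nu+1\ge a+r). \tag{7}
$$
Since $\mathcal F_{a+1}(u)$ has codimension one in $\mathcal F_a(u)$, the set $A_a\setminus A_{a+1}$ has a single element $w(a)$. The map $w$ is a bijection of $\mathbb Z$ with
$$
|w(a)-a|\le r,\qquad w(a+n)=w(a)+n,\qquad A_a=\{w(b):b\ge a\}.
$$

Choose $v_a\in S^{-1}\mathcal E_a$ with lead $w(a)$, scaled so that $M_uv_a$ has leading coefficient $1$. This choice does not depend on $u$. Starting from $M_uv_a$, go through the indices $k\in A_{a+1}$ with $w(a)<k\le a+r$ in increasing order. Cancel coordinate $k$ by subtracting a multiple of $M_uv_b$, where $w(b)=k$. Finally set all coordinates above $a+r$ to zero. Every vector subtracted lies in $\mathcal F_{a+1}(u)$, so we obtain
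$$
y_a(u)=e_{w(a)}+\sum_{k>w(a),\ k\notin A_a}x_{k,a}(u)\,e_k\ \in\ M_uv_a+\mathcal F_{a+1}(u). \tag{8}
$$
The sum is finite. No division was used, so $x_{k,a}\in\mathcal A$.

The space $\mathcal F_a(u)$ contains only one vector of the form (8), since the difference of two distinct such vectors would have its lead outside $A_a$. Thus $x_{k+n,a+n}=x_{k,a}$. Let $x(u)$ be the finite vector of the $x_{k,a}(u)$ with $1\le a\le n$.

We have $Sv_a\in\mathcal E_a\setminus\mathcal E_{a+1}$, and the diagonal of $M'_u$ is constant. Hence
$$
U_uy_a(u)\in M'_uSv_a+\mathcal E_{a+1}=c_ae_a+\mathcal E_{a+1}, \tag{9}
$$
where $c_a\ne0$ does not depend on $u$. Since $U_u$ is orthogonal,
$$
\operatorname{dist}\big(y_a(u),\mathcal F_{a+1}(u)\big)=|c_a|. \tag{10}
$$

**Step 3: the constraints define a compact set.** Replace $x(u)$ by an arbitrary real vector $\xi$, extended periodically, and define $y_a[\xi]$ by the sum in (8). Put $\nu=n+r$, and let $P$ set all coordinates above $\nu$ to zero.

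For a set $A\subset\mathbb Z$ that is bounded below, let $\tau_A(\xi)$ be the Gram determinant of the vectors $Py_b[\xi]$ with $w(b)\in A$ and $w(b)\le\nu$. It is a polynomial in $\xi$. It is positive, because these vectors have distinct leads. Recall that adding a vector to a family multiplies the Gram determinant by the squared distance from that vector to the span of the family.

For $b\le n+1$ we have $\mathcal F_b(u)=P\mathcal F_b(u)\oplus\mathcal E_{\nu+1}$. By (7), the vectors that define $\tau_{A_b}(x(u))$ form a basis of $P\mathcal F_b(u)$. Thus (10) shows that $x(u)$ lies in the algebraic set
$$
\mathcal K=\{\xi:\ \tau_{A_b}(\xi)=c_b^2\,\tau_{A_{b+1}}(\xi)\ \text{ for }1-2r\le b\le n\}.
$$

Fix $\xi\in\mathcal K$ and $1\le a\le n$. The set $B=[a-r,\infty)$ satisfies $A_a\subseteq B\subseteq A_{a-2r}$. Also $\tau_B(\xi)=1$, since its vectors form a square triangular matrix with unit diagonal.

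Enlarge $A_a$ to $B$ by adding the missing indices $w(b)$ in decreasing order of $b$. When $w(b)$ is added, the current set is contained in $A_{b+1}$. Distance to a smaller span is at least as large, so the Gram determinant is multiplied by at least $\tau_{A_b}/\tau_{A_{b+1}}=c_b^2$. This is the greedy inequality for submodular functions [20], and it gives
$$
\tau_{A_a}(\xi)\le\prod_{b:\ w(b)\in B\setminus A_a}c_b^{-2}. \tag{11}
$$

On the other hand, take any coordinate $\xi_{k,a}$. In the matrix whose columns define $\tau_{A_a}$, select row $k$ and the rows in $A_{a+1}\cap(-\infty,\nu]$. On these rows, the column $Py_a[\xi]$ equals $\xi_{k,a}e_k$. On the selected rows other than $k$, the other columns form a triangular matrix with unit diagonal when ordered by their leads. The minor is therefore $\pm\xi_{k,a}$, and the Cauchy–Binet formula gives
$$
\xi_{k,a}^2\le\tau_{A_a}(\xi).
$$
Together with (11), this shows that $\mathcal K$ is compact.

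**Step 4: conclusion.** Choose $\beta>\max_{\mathcal K}|\xi|^2$, and apply Lemma 1 to $\beta-|\xi|^2$. Substituting $x(u)$ gives
$$
|x(u)|^2+\sigma_0(x(u))=\beta\qquad\text{for all }u.
$$
The left side is a sum of squares of elements of $\mathcal A$, so $x(u)$ is constant. Then the vectors $y_a$ are constant. So are the spaces $\mathcal F_a$, by the bases in Step 3 and periodicity. By (9), $U_u^{-1}e_a$ is $c_a^{-1}$ times the projection of $y_a$ onto $\mathcal F_{a+1}^\perp$. Hence $U_u$ is constant, and $\mathcal M$ is rigid.

**The converse.** Suppose that $\sum_{i=1}^kg_i^2\equiv1$ in $\mathcal A$, with some $g_i$ nonconstant. The matrices
$$
G_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(k-i)}
$$
are symmetric and linearly independent. They square to $I$ and anticommute. Thus $Q(u)=\sum_ig_i(u)G_i$ is symmetric, orthogonal and nonconstant.

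Take two directly observed blocks of $2^k$ nodes, with
$$
X^{(1)}_t=\varepsilon^{(1)}_t,\qquad X^{(2)}_t=\tfrac12Q(t/T)X^{(1)}_t+\tfrac{\sqrt3}2\,\varepsilon^{(2)}_t .
$$
The observations are independent over time, with covariance $\begin{pmatrix}I&Q/2\\Q/2&I\end{pmatrix}$. Exchanging the roles of the blocks reverses every edge and leaves the law unchanged. If (3) held, then $S=I$ and
$$
C=\begin{pmatrix}I&-Q/2\\0&I\end{pmatrix}\begin{pmatrix}I&0\\Q/2&I\end{pmatrix}.
$$
The lower left block is $Q(u)/2$, which is not constant. So the model is not rigid. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

We use the conjugacy theorem for tori [25, Corollary 11.3].

**Lemma 2.** *Any two maximal tori of a complex linear algebraic group are conjugate in that group.*

**Step 1: affine hulls.** Theorem 1 gives (3). Let $p$ bound the orders of both models, and define
$$
\mathcal L=\Big\{I-\sum_{(j,k,l)\in\mathcal G}\vartheta_{jkl}\,z^le_je_k^\top:\ \vartheta\in\mathbb C^{\mathcal G}\Big\}.
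$$
Define $\mathcal L'$ in the same way. Since $\mathcal M$ is fully varying, $\mathcal L$ is the complex affine hull of the path $I-\Phi(u,\cdot)$. By (3), the affine hull of the competing path is $C\mathcal LS^{-1}$. It has dimension $|\mathcal G|$ and lies in $\mathcal L'$. This proves the inequality and the condition for equality. From now on assume equality, so that $C\mathcal LS^{-1}=\mathcal L'$.

**Step 2: reduction to monomial matrices.** Put $q_0=(n+4)p+1$ and $q=n!\,q_0+np$. Evaluate at $q$ distinct points $z_1,\dots,z_q$ of the unit circle, and regard $\mathcal L$ and $\mathcal L'$ as affine subspaces of $(\mathbb C^{n\times n})^q$.

The group $\mathbb G=(GL_n(\mathbb C)\times GL_n(\mathbb C))^q$ acts by $(A_i)\mapsto(C_iA_iS_i^{-1})$. The element $g=(C(z_i),S(z_i))_i$ maps $\mathcal L$ onto $\mathcal L'$. The stabilizers $\mathbb H$ and $\mathbb H'$ of these spaces are algebraic subgroups, and $\mathbb H'=g\mathbb Hg^{-1}$.

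Both stabilizers contain the torus $\mathbb T_0$ in which all the $C_i$ and $S_i$ equal one invertible diagonal matrix, since this torus only rescales the edge coefficients. Choose maximal tori $\mathbb T\subseteq\mathbb H$ and $\mathbb T'\subseteq\mathbb H'$ that contain $\mathbb T_0$. Their elements commute with $\mathbb T_0$, so all their components are diagonal. Each of their $2q$ projections is therefore the full diagonal group.

By Lemma 2, we can multiply $g$ on the left by an element of $\mathbb H'$ so that $g\mathbb Tg^{-1}=\mathbb T'$. The new $g=(C_i,S_i)_i$ still maps $\mathcal L$ onto $\mathcal L'$. Its components normalize the diagonal group, so they are monomial.

Since $I\in\mathcal L$, the matrices $C_iS_i^{-1}$ are the values of a member of $\mathcal L'$. Its diagonal entries are polynomials of degree at most $p$ with constant term $1$. Discard the at most $np$ points where one of them vanishes. At each remaining point, $C_iS_i^{-1}$ is monomial with nonzero diagonal, so $C_i$ and $S_i$ have the same permutation. At least $q_0$ points share one permutation $\pi$. Keep these points, and relabel $\mathcal G'$ so that $\pi$ is the identity. Then $C_i=\mathrm{diag}(c_j(z_i))$ and $S_i=\mathrm{diag}(s_j(z_i))$.

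**Step 3: the lags.** Let $\mathcal P_{jk}=\delta_{jk}+\mathrm{span}\{z^l:(j,k,l)\in\mathcal G\}$ and $h_{jk}=c_j/s_k$. As sets of functions on the retained points,
$$
h_{jk}\mathcal P_{jk}=\mathcal P'_{jk}. \tag{12}
$$
If either set is $\{0\}$, so is the other. Otherwise each of $\mathcal P_{jk}$ and $\mathcal P'_{jk}$ contains a monomial. Then $h_{jk}$ and $1/h_{jk}$ agree with Laurent polynomials whose exponents lie in $[-p,p]$. The product of these polynomials equals $1$ at more than $4p$ points, hence identically. Therefore
$$
h_{jk}=\alpha_{jk}z^{d_{jk}},\qquad |d_{jk}|\le p.
$$
The same count of zeros makes (12) an equality of sets of Laurent polynomials.

For $j=k$, the monomial $h_{jj}$ lies in $\mathcal P'_{jj}$ and so has constant term $1$. Thus $c_j=s_j$, and the self-lags agree. For $j\ne k$, the lags from $k$ to $j$ are all shifted by $d_{jk}$, and $s_j/s_k=\alpha_{jk}z^{d_{jk}}$.

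Choose a rooted spanning tree in each weakly connected component. Multiplying along the tree gives $s_j/s_{\mathrm{root}}=\alpha_jz^{d_j}$. For any edge from $k$ to $j$, the function $z^{d_{jk}-d_j+d_k}$ is then constant on more than $np$ points. Its exponent has absolute value at most $np$, so the exponent is zero. This proves (4). ∎

**Proof of Corollary 1.** In (a), $S$ is diagonal. Run Step 2 in the subgroup of $\mathbb G$ in which every $S_i$ is diagonal. This subgroup contains $g$ and $\mathbb T_0$, and it forces $\pi$ to be the identity.

In (b), $S=I$. Use the smaller subgroup in which $S_1=\dots=S_q$ is diagonal. Then each $s_j/s_k$ is constant, so every $d_{jk}$ is zero.

For (c), fix $z$ on the circle, and let $\mathcal D=\mathrm{span}_{\mathbb C}\{e_je_k^\top:k\in\mathrm{PA}(j)\}$. Step 1 gives $C(z)\mathcal D=\mathcal D'S(z)$. For $v\ne0$, the space $\mathcal Dv$ is spanned by the $e_j$ with $j\in\bigcup_{k:v_k\ne0}\mathrm{CH}(k)$. By hypothesis, it is minimal under inclusion exactly when $v$ lies on a coordinate axis. By (4), the same is true of $\mathcal D'$. Since $\mathcal D'S(z)v=C(z)\mathcal Dv$, the matrix $S(z)$ is monomial. Transposing and using the parent sets shows that $C(z)$ is monomial too.

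By continuity, the two permutations do not depend on $z$. The last paragraph of Step 2 and all of Step 3 now apply to $C$ and $S$ themselves, on the circle with finitely many points removed. They give the stated form with $s=s_{\mathrm{root}}$, and continuity covers the removed points. ∎

## Appendix C. Proof of Theorem 3

For $A(u,z)=\sum_{l\ge0}A_l(u)z^l$, let $[A]$ be the operator $(x_t)\mapsto\big(\sum_lA_l(t/T)x_{t-l}\big)$ on $\ell^2$. Termwise comparison gives
$$
\big\|[A][\tilde A]-[A\tilde A]\big\|\le\frac1T\Big(\sum_ll\sup_u\|A_l(u)\|\Big)\Big(\sum_l\mathrm{Lip}(\tilde A_l)\Big). \tag{13}
$$
The function $\Psi=(I-\Phi)^{-1}$ is analytic in $z$ and Lipschitz in $u$ on a fixed disc of radius greater than one. By Cauchy's formula, the suprema and Lipschitz constants of its coefficients decay exponentially. By (13), both products of $[I-\Phi]$ and $[\Psi]$ equal $I+O(1/T)$. For large $T$, a Neumann series thus gives the causal inverse $[I-\Phi]^{-1}=[\Psi]+O(1/T)$.

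Using (13) again, $Z=([L]+O(1/T))\varepsilon$ with $L=H\Psi W^{-1}$, where the error is in operator norm. Therefore the covariance operator $\Sigma$ of $Z$ is bounded uniformly in $T$, and
$$
\mathsf E[Z_{t+h}Z_t^\top]=\int_{-\pi}^{\pi}f(t/T,\omega)e^{ih\omega}\,d\omega+O\Big(\frac{1+h}T\Big).
$$
Summing over $t$ shows that $\hat\Gamma_h(v)$ has bias $O((1+h)/T)$, uniformly in $v$.

Each entry of $\hat\Gamma_h(v)$ is a quadratic form $T^{-1}Z^\top AZ$, with $A$ symmetric and $\|A\|_F^2\le T$. Its variance is at most $2\|\Sigma\|^2/T$. Minkowski's inequality gives $\mathsf E\,\rho(\hat\Gamma,\Gamma)^2=O(1/T)$. Hence $\rho(\hat\Gamma,\Gamma)\le T^{-1/4}$ with probability $1-O(T^{-1/2})$.

For each listed graph, the models searched form a compact set under uniform convergence of $\Phi$ and $\ell^1$ convergence of the filters. This follows from the Arzelà–Ascoli theorem and the weighted bounds. The map from a model to its $\Gamma$ is continuous.

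Consider the listed graphs that are not of the form (4) and have either fewer than $n$ nodes, or $n$ nodes and at most $|\mathcal G|$ edges. By Theorem 2, none of them supports an equivalent model. There are finitely many, so all their models lie at distance at least some $\beta>0$ from $\Gamma$. If $\rho(\hat\Gamma,\Gamma)\le T^{-1/4}<\beta/2$, then $\mathcal G$ passes the test and all these graphs fail it. ∎

## Appendix D. Proof of Theorem 4

Fix a frequency. For $\vartheta\in\mathbb R^{\mathcal G}$, let $M[\vartheta]$ be $W(I-\Phi)$ with edge coefficients $\vartheta$, so that $M_u=M[\theta(u)]$. By algebraic independence, a polynomial identity that holds on the path holds for all $\vartheta$. Let $\vartheta^\circ$ be the indicator of a cycle cover, with one edge leaving each node. Then $M[s\vartheta^\circ]=W-sD$, where $D$ is invertible.

**Step 1: the ranges agree.** Suppose that $H'^*y=0$, and put $v=H^*y$. Equality of the spectra shows that $|M_u^{-*}v|^2$ is constant in $u$. After clearing denominators, $|M[\vartheta]^{-*}v|^2$ has that same value wherever it is defined. Along $s\vartheta^\circ$ it tends to zero as $s\to\infty$, so $v=0$.

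The range of $H$ is thus contained in that of $H'$. Since $n'\le n$, we get $n'=n$ and $H=H'S$, with $S=R'H$ invertible. Put $K_u=M_u^*M_u$ and $K'_u=S^*M'^*_uM'_uS$. The Hermitian matrix
$$
F=K'^{-1}_u-K_u^{-1}
$$
satisfies $HFH^*=2\pi(f_V-f'_V)$. It is therefore independent of $u$, and it is continuous in $\omega$. We must show that $F=0$.

**Step 2: a constant determinant.** Define the real polynomial
$$
\delta_\omega(\vartheta)=\det\big(I+M[\vartheta]FM[\vartheta]^*\big).
$$
On the path,
$$
\delta_\omega(\theta(u))=\frac{\det K_u}{\det K'_u}>0,\qquad \frac1{\delta_\omega(\theta(u))}=\det(I-FK'_u). \tag{14}
$$
The last expression is a polynomial of degree at most $2n$ in $\theta'(u)$. As $\omega$ varies, the functions $1/\delta_\omega(\theta(u))$ therefore span a finite-dimensional space. Choose frequencies $\omega_1,\dots,\omega_k$ that give a basis.

Expand $1/\delta_\omega$ in this basis and clear denominators. The resulting identity holds for all $\vartheta$, and it shows that $\delta_\omega$ divides $\prod_i\delta_{\omega_i}$. That product has finitely many divisors up to scalars. Hence the polynomial $\delta_\omega/\delta_\omega(\theta(0))$ takes finitely many values as $\omega$ varies. By continuity it equals a single polynomial $g$.

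By (14), at every point $z$ of the circle,
$$
\log g(\theta(u))=2\log\left|\frac{\Delta(u,z)\,\Delta'(0,z)}{\Delta(0,z)\,\Delta'(u,z)}\right|.
$$
Each of the four determinants has no zero in the closed disc and equals $1$ at $z=0$. The right side thus has mean zero over the circle. Therefore $g\equiv1$, and $\delta_\omega$ is a positive constant.

**Step 3: positivity.** The Hermitian matrix $I+M[\vartheta]FM[\vartheta]^*$ is never singular. On the path it equals $M_uK'^{-1}_uM_u^*$, which is positive definite. By connectedness it is positive definite for all $\vartheta$.

Take $\vartheta=s\vartheta^\circ$, divide by $s^2$, and let $s\to\infty$. This gives $DFD^*\succeq0$, so $F\succeq0$. Then
$$
\delta_\omega\ge1+\operatorname{tr}\big((W-sD)F(W-sD)^*\big)\qquad\text{for all }s.
$$
This forces $\operatorname{tr}(DFD^*)=0$, and so $F=0$.

For the last assertion of the theorem, repeat Appendix C with $L$ replaced by $(L\ \ J)$. The identifiability just proved supplies the separation from wrong graphs. ∎

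## Appendix E. Proof of Theorem 5

As in Appendix A, $H$ and $H'$ have the same range, and $n'=n$. Take $S=(H'^*H')^{-1}H'^*H$, which is an invertible filter by Wiener's lemma. Then $H=H'S$, and $U_u$ in (5) is unitary on the circle. We show that $U_u$ does not depend on $u$. This gives (3), which is the only consequence of Theorem 1 used in Appendix B.

**Case (a).** Fix $z$ on the circle. Order the competing nodes so that $\Phi'(u,z)$ is strictly lower triangular. Choose a unitary matrix $Q$ with $QW'(z)$ lower triangular. Then $QM'_u$ is lower triangular, with constant nonzero diagonal entries $\lambda_a$.

Let $q_1(u),\dots,q_n(u)$ be the orthonormal columns of $(QU_u)^*$. By (5),
$$
M_uS^{-1}e_a\in\lambda_aq_a(u)+\mathrm{span}\{q_b(u):b>a\}.
$$
Suppose that the $q_b$ with $b>a$ are constant. Then $q_a(u)$ is a fixed linear image of $M_uS^{-1}e_a$. The real and imaginary parts of its entries lie in the sphere-free algebra, and their squares sum to one. So $q_a$ is constant. Downward induction from $a=n$ proves the claim.

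**Case (b).** Let $k$ be the degree of $\Delta'$ in $z$. We claim that $\Delta(u,z)$ and $z^k\Delta'(u,1/z)$ are coprime in $\mathbb C[u,z]$. A common factor that does not involve $z$ divides $\Delta(u,0)=1$. A common factor that does involve $z$ has a root $z_0$ for some $u\in[0,1]$. Stability of $\mathcal M$ gives $|z_0|>1$, and then $\Delta'(u,1/z_0)=0$ contradicts stability of $\mathcal M'$. This proves the claim.

By Bézout's theorem, the two polynomials have finitely many common zeros. Fix $z$ on the circle that occurs in none of them. For $u\in[0,1]$, unitarity gives
$$
U_u=M'_uSM_u^{-1}=(M'_uS)^{-*}M_u^* .
$$
Both expressions extend to rational functions of $u$. The poles of the first lie among the zeros of $\Delta(\cdot,z)$, and those of the second among the zeros of $\Delta'(\cdot,1/z)$. These sets are disjoint, so $U_u$ is a polynomial in $u$. The identity $U_uU_u^*=I$ extends to all real $u$, so this polynomial is bounded on the real line and hence constant. Continuity in $z$ covers the finitely many excluded points. ∎
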